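# Stable fluctuations of the index of scale-free random graphs with independent degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit law of the number $K(\lambda)$ of eigenvalues below a threshold $\lambda$ for sparse weighted random graphs with given degrees. If the $N$ degrees are drawn independently from $p_k\sim\tau k^{-\gamma}$ with $2<\gamma<3$, the centred index divided by $N^{1/(\gamma-1)}$ converges to a stable variable times an explicit amplitude. The amplitude is nonzero on a set of thresholds of positive measure, so the Gaussian form of index fluctuations fails on scale-free graphs. For $\gamma=3$ the limit is Gaussian on the scale $\sqrt{N\ln N}$. We also treat configuration models with a prescribed convergent degree sequence, a bounded degree moment of order above one, and a positive fraction of degrees at least three. There the limit is Gaussian on the scale $\sqrt N$, with a variance given by a cavity formula. The weights are assumed to have a finite positive moment. The results hold at every $\lambda\neq0$ for smoothly distributed weights, such as Gaussian ones, and in measure in $\lambda$ for general weights, including unweighted graphs.

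## I. Introduction

The number of eigenvalues below a threshold is among the basic observables of random matrix theory. For a Hessian it counts unstable directions, and it is therefore called the index. In the classical invariant ensembles its typical fluctuations are Gaussian, with a variance of order $\ln N$ [2,3].

Metz and Stariolo [1] studied the index of sparse random graphs with a general degree distribution. Their replica computation predicts a variance of order $N$, and their numerical data support a Gaussian law. They asked whether this law survives on scale-free graphs, where $p_k\sim k^{-\gamma}$ with $2<\gamma\le3$ and the degrees vary strongly between samples. Later replica work has addressed large deviations [4,5].

The closest rigorous results concern other observables or other regimes. Central limit theorems are known for smooth linear statistics of Erdős–Rényi graphs and heavy-tailed matrices [6,7], for the rank of Erdős–Rényi graphs [8], and for local statistics of the configuration model [9]. Sharp thresholds have been treated for polynomially growing degrees [10] and for the planar Anderson model [11]. Stable laws are known for clustering and assortativity in scale-free graphs [12]. The difficulty with the index is that its response to one edge depends on the spectrum at the scale of the level spacing, which local convergence does not control.

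In this paper we answer the question of [1] in the negative. For independent degrees with $2<\gamma<3$ we prove

$$
\frac{K(\lambda)-\langle K(\lambda)\rangle}{N^{1/(\gamma-1)}}\ \Longrightarrow\ -\tfrac12\,\bar\xi(\lambda)\,\mathcal S ,
$$

where $\mathcal S$ is a totally asymmetric stable variable and $\bar\xi(\lambda)$ is the mean change of the index when an edge is added. The row of a hub of degree $k$ contributes at most one to the index. However, the hub takes about $k/2$ edges away from the rest of the gra, and this drives the fluctuations.

For prescribed degrees we prove a central limit theorem whose variance reduces, on regular graphs, to the formula of [1]. Both results hold at each $\lambda\ne0$ for smooth weights, and in measure in $\lambda$ for general weights. The precise assumptions are in Section III.

The main tool is an estimate on cavity fields at all scales $\eta\gg1/N$. It builds on two earlier ideas: hyperbolic contraction of the tree recursion [13], and conservation of the flux carried by the imaginary parts of cavity fields [14,15]. We apply them on the finite graph, to the fields at two nearby spectral parameters.

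Section II collects identities and Section III defines the models. Section IV proves the cavity estimate. Prescribed degrees are treated in Section V and random degrees in Section VI. Section VII contains final remarks.

## II. The index and its increments

Let $A$ be real symmetric with zero diagonal and eigenvalues $\lambda_1,\dots,\lambda_N$. For $z=\lambda+i\eta$ with $\eta>0$, put $G=(A-z)^{-1}$ and

$$
K(\lambda)=\#\{n:\lambda_n<\lambda\},\qquad 
K(z)=\frac1\pi\sum_n\arg\frac1{\lambda_n-z}=\frac1\pi\int\frac{\eta\,K(x)\,dx}{(x-\lambda)^2+\eta^2}.
$$

Arguments lie in $[0,\pi]$. A superscript $(v)$ indicates that vertex $v$ has been removed. The Schur complement formula gives, for $u\ne v$,

$$
-\frac1{G_{vv}}=z+\sum_{x,y}A_{vx}G^{(v)}_{xy}A_{yv},\qquad
G_{uu}-G^{(v)}_{uu}=G_{vv}\Big(\sum_xG^{(v)}_{ux}A_{xv}\Big)^2=\frac{G_{uv}^2}{G_{vv}}. \tag{1}
$$

Since $G_{vv}$ is a ratio of determinants,

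$$
K(z)-K^{(v)}(z)=\pi^{-1}\arg G_{vv}. \tag{2}
$$

By interlacing, changing the weights at one vertex changes $K(\lambda)$ and $K(z)$ by at most one. We also use the Ward identity $\sum_x|G_{ux}|^2=\operatorname{Im}G_{uu}/\eta$.

## III. Random graphs with given degrees

Give vertex $i$ a number $d_i$ of half-edges, and let $\ell=\sum_i d_i$. Order the half-edges uniformly at random, leave the last $j$ *free*, and pair the others consecutively. Each pair receives an independent weight distributed as $J$. For $u\neq v$, let $A_{uv}$ be the total weight joining $u$ and $v$; loops are ignored.

The *configuration model* is the case $j\in\{0,1\}$, according to the parity of $\ell$. The ensemble of [1] is obtained by conditioning the graph to be simple, and is treated in Section VI C.

We assume the following throughout.

**(D)** The empirical degree distribution converges to a law $p$ with $p_{k_0}>0$ for some $k_0\ge3$. Moreover, $\sup_NN^{-1}\sum_id_i^\beta<\infty$ for some $\beta\in(1,2]$.

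**(J)** The weight $J$ is not identically zero and has a finite moment of some positive order.

Write $c=\sum_k kp_k$ and $q_k=kp_k/c$. A sequence of models is *admissible* if it satisfies (D) and $j=o(N)$. Adding or removing a vertex, or boundedly many edges, preserves admissibility.

We treat two cases together.

**(A)** The threshold $\lambda\ne0$ is fixed, and the total variation distance between $J$ and $e^sJ$ is $O(|s|)$. Gaussian and uniform weights qualify.

**(B)** The weights satisfy only (J), and $\lambda$ is uniform on an arbitrary bounded interval, independently of the graph.

The symbols $\langle\cdot\rangle$ and $\operatorname{Var}$ refer to fixed $\lambda$. The symbols $\mathbb E$ and $\mathbb P$ also average over $\lambda$ in case (B). In that case limits hold *in measure*: for a limit law, the Lévy distance at threshold $\lambda$ tends to zero in Lebesgue measure. Constants $C$ and exponents $\kappa>0$ may change from line to line, and $N$ is large.

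A *branch* $B$ is a Galton–Watson tree with independent weights, in which a vertex has $k-1$ children with probability $q_k$. The neighbourhoods of finitely many uniformly chosen free half-edges converge to independent branches, and empirical neighbourhood frequencies converge in probability [16].

The adjacency operator of a branch is almost surely essentially self-adjoint, by the following standard argument (see [17]). Consider the unimodular tree whose root has degree law $p$. For nonreal $z$, no nonzero $\ell^2$ solution of $A\psi=z\psi$ is supported on the vertices whose degree and incident weights are at most $M$. The von Neumann dimension [18] of the solution space is therefore at most the probability that the root violates these bounds. This probability tends to zero as $M\to\infty$. Cutting finitely many edges preserves the conclusion.

Consequently, at fixed $z$, resolvent entries converge under local convergence, as in [19]. Let $g(z)$ be the resolvent entry at the root of a branch. With independent copies $g_i,\tilde g$ and independent weights, define

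$$
\Sigma_k=z+\sum_{i=1}^kJ_i^2g_i,\qquad 
\theta_k=\frac1\pi\arg\frac{-1}{\Sigma_k},\qquad 
\xi=\frac1\pi\Big[\arg\frac{g}{1-J^2g\tilde g}-\arg g\Big]. \tag{3}
$$

By (2), these are the index increments for adding a vertex of degree $k$ and for adding an edge. If $k$ has law $q$, then

$$
g\overset d=-1/\Sigma_{k-1},\qquad \xi\overset d=\theta_k-\theta_{k-1}. \tag{4}
$$

We write $\bar\theta_k=\langle\theta_k\rangle$ and $\bar\xi=\langle\xi\rangle$.

The next lemma is the only place where cases (A) and (B) differ. The use of dilations for off-diagonal disorder is in the spirit of [20].

**Lemma 1.** *For any multigraph with independent weights distributed as $J$, any vertex $u$ of degree $k$, and $R\ge1$,*

$$
\mathbb P(|G_{uu}|>R)\le C(1+k)/R .
$$

*For $\eta\le1$ we also have $\mathbb E|K(\lambda)-K(z)|\le C(N+\ell)\,\eta\ln(2/\eta)$.*

*Proof.* In case (B), the first bound is the weak $L^1$ inequality for Stieltjes transforms of probability measures. The second follows by integrating the contribution of each eigenvalue over $\lambda$.

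In case (A), condition on the weights away from $u$. By (1), $-1/G_{uu}=z+Q(\mathbf J)$, where $Q$ is a complex quadratic form in the weights at $u$. Assume $R\ge2/|\lambda|$, and let $\Omega=\{\mathbf J:|z+Q(\mathbf J)|<1/R\}$.

On $\Omega$, the modulus $|Q|$ is within $1/R$ of $|z|$. Hence the sets $e^{ns}\Omega$, $n\ge0$, are disjoint for $s=3/(R|\lambda|)$. If $U$ is their union, then $\mathbb P(\Omega)=\mathbb P(U)-\mathbb P(e^sU)\le Cks$.

Next, replace the weights one at a time by their dilations. This gives $|\langle K(\lambda)\rangle-\langle K(e^{-s}\lambda)\rangle|\le C\ell|s|$. Since $K$ is monotone,

$$
\langle|K(x)-K(\lambda)|\rangle\le C(N+\ell)\min(1,|x-\lambda|).
$$

Integration against the Poisson kernel finishes the proof. ∎

## IV. The cavity approach

Let $1/N\le\eta\le1$ and $\delta=\eta+(N\eta)^{-1}$. We call a random variable $X$:

- *tame* if, for each $s>0$, there are $C,\kappa$ with $\mathbb P(|X|>\delta^{-s})\le C\delta^\kappa$;
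- *negligible* if $\mathbb P(|X|>\delta^\kappa)\le C\delta^\kappa$ for some $C,\kappa$.

Sums and products of tame variables are tame, and a tame variable times a negligible one is negligible. A union bound extends these rules to a tame number of summands. If $1/X$ is tame and $Y-X$ is negligible, then $1/Y$ is tame and $1/Y-1/X$ is negligible.

Weights are tame by (J). The degree at a uniformly chosen half-edge is tame by (D). By Lemma 1 and (1), resolvent entries between vertices of tame degree are tame, provided the vertices are chosen independently of the weights. The bounds in this section are uniform under the modifications of the model mentioned after (D).

**Lemma 2.** *In an admissible model, let $u,w$ be the vertices of two uniformly chosen free half-edges, which may coincide. Cutting a uniformly chosen edge changes $G_{uw}$ negligibly. If the half-edges are chosen distinct, then $G_{uw}$ is negligible.*

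*Proof.* Let $x,y$ be the endpoints of the edge. Given the weighted graph, $\lambda$ and $u$, the Ward identity bounds the mean of $|G_{ux}|^2\mathbf 1_{\{d_x\le R\}}$ by $CR|G_{uu}|/(N\eta)$. Hence $G_{ux}$ and $G_{uy}$ are negligible. Unless the edge is a loop, the resolvent $\tilde G$ after the cut satisfies

$$
\tilde G_{uv}-G_{uv}=J\,(G_{ux}\tilde G_{yv}+G_{uy}\tilde G_{xv}).
$$

Taking $v=w$ proves the first assertion. Taking $v=x$ proves the second for models with $j\ge3$. The case $j=2$ follows from the case $j=4$ and the first assertion. ∎

**Proposition 3.** *In an admissible model, let $g^N$ be the diagonal resolvent entry at a uniformly chosen free half-edge. For $\eta\le\eta'\le2\eta$,*

$$
\mathbb E\min\big(1,|g^N(\lambda+i\eta')-g^N(\lambda+i\eta)|\big)\le C\big(\eta+(N\eta)^{-1}\big)^\kappa. \tag{5}
$$

*Proof.* We may assume that $\delta$ is small. A prime denotes evaluation at $z'=\lambda+i\eta'$. For an analytic self-map $f$ of the upper half-plane, set

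$$
h[f]=\frac{f'-f}{\operatorname{Im}f},\qquad \Gamma(h)=\frac{|h|^2}{1+\operatorname{Im}h},\qquad 
\Gamma[f]=\Gamma(h[f])=\frac{|f'-f|^2}{\operatorname{Im}f\,\operatorname{Im}f'} .
$$

The Schwarz–Pick lemma gives $\Gamma[f]\le\frac12$. Thus $h[f]$ lies in the disc $|h-i/4|\le3/4$, and $|f'-f|\le\min(\operatorname{Im}f,\operatorname{Im}f')$. On this disc $\Gamma$ is uniformly convex, since its Hessian has positive trace and determinant $4/(1+\operatorname{Im}h)^4$. Direct computation gives

$$
h[-1/f]=(\bar f/f')\,h[f],\qquad \Gamma[-1/f]=\Gamma[f]. \tag{6}
$$

*Step 1: an inequality at one vertex.* For two such maps and a weight, define the current

$$
I(g,\hat g)=\frac{J^2\operatorname{Im}g\,\operatorname{Im}\hat g}{|1-J^2g\hat g|^2}\,\big(\Gamma[g]-\Gamma[\hat g]\big).
$$

It is antisymmetric and bounded by $1/8$. Given inputs $g_1,\dots,g_k$ and weights $J_i$, put

$$
\Sigma=z+\sum_iJ_i^2g_i,\qquad S_i=\Sigma-J_i^2g_i,\qquad \hat g_i=-1/S_i .
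$$

Let $t_i=J_i^2\operatorname{Im}g_i$ and $h_i=h[g_i]$ for $i\ge1$. Let $t_0=\eta$ and $h_0=(z'-z)/\eta$. Finally, let $T_{in}=t_it_n/|\Sigma|^2$ for distinct $i,n\in\{0,\dots,k\}$.

The prefactor of $I(g_i,\hat g_i)$ equals $T_i=\sum_{n\ne i}T_{in}$, and $T_i\,h[S_i]=\sum_{n\ne i}T_{in}h_n$. By (6) and the symmetry of $T_{in}$,

$$
\sum_{i\ge1}I(g_i,\hat g_i)=\sum_{i\ge1}\Big(\sum_{n\ne i}T_{in}\Gamma(h_n)-T_i\Gamma[S_i]\Big)+\sum_{i\ge1}T_{i0}\big(\Gamma(h_i)-\Gamma(h_0)\big).
$$

The last sum is at least $-\eta/|\Sigma|$. Uniform convexity therefore gives

$$
\frac1C\sum_{i\ge1}\sum_{n\ne i}T_{in}\,\big|h_n-h[S_i]\big|^2\le\sum_{i\ge1}I(g_i,\hat g_i)+\frac\eta{|\Sigma|}. \tag{7}
$$

*Step 2: summation over the graph.* For a paired half-edge $a$ with partner $\bar a$, let $g_a$ be the diagonal entry at its vertex after its edge is cut. By antisymmetry, the sum of $I(g_{\bar a},g_a)$ over all oriented non-loop edges is exactly zero.

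Choose a vertex $v$ uniformly. Its non-loop edges end at uniformly chosen free half-edges of the admissible model obtained by removing $v$. Take the diagonal entries of $G^{(v)}$ at these half-edges as the inputs $g_i$.

By (1) and Lemma 2, the true incoming and outgoing entries differ negligibly from $g_i$ and $\hat g_i$, at both $z$ and $z'$. The quantities $1/\Sigma$, $1/S_i$ and $(1-J_i^2g_i\hat g_i)^{-1}=S_i/\Sigma$ are tame. Furthermore,

$$
\operatorname{Im}g\;\Gamma[g]=|g'-g|^2/\operatorname{Im}g'
$$

is Lipschitz in $(g,g')$ on the convex cone $|g'-g|\le\operatorname{Im}g'$. Hence the true currents differ negligibly from $I(g_i,\hat g_i)$.

The currents are bounded, $\eta/|\Sigma|\le1$, and $\mathbb E\,d_v^\beta\le C$. It follows that the right side of (7) has expectation at most $C\delta^\kappa$.

Now keep only vertices of degree $k_0$ with no loop and no free half-edge, whose weights have modulus in $[1/C,C]$. These form an event of probability bounded below. Let

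$$
\mathcal A_\epsilon=\{g:\operatorname{Im}g\ge\epsilon,\ |g|\le1/\epsilon\}.
$$

If all inputs lie in $\mathcal A_\epsilon$, then $T_{31},T_{32}\ge\epsilon^4/C$. Every admissible model with $j\geq k_0$ arises by removing such a vertex. Thus, for $k_0$ uniformly chosen distinct free half-edges in any admissible model,

$$
\mathbb E\big[|h_1-h_2|^2;\ g_1,\dots,g_{k_0}\in\mathcal A_\epsilon\big]\le C\epsilon^{-4}\delta^\kappa. \tag{8}
$$

*Step 3: the common value is small.* Let $r=k_0-1$ and $\epsilon=\delta^s$, with $s>0$ small. Choose $2r$ free half-edges, with entries $g_1,\dots,g_{2r}$. Attach a new vertex of degree $k_0$ to the first $r$ of them, leaving its last half-edge free. Mark this half-edge and the remaining $r$.

Up to labels, the new graph is an admissible model with $k_0$ uniformly marked free half-edges, conditioned on an event of probability bounded below. So (8) applies to it. Up to negligible errors, its marked entries are $-1/\Sigma,g_{r+1},\dots,g_{2r}$, where $\Sigma=z+\sum_{i\le r}J_i^2g_i$.

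Suppose that all $g_i$ lie in $\mathcal A_\epsilon$ and that the new weights have modulus in $[1/C,C]$. Then $\epsilon/C\le\operatorname{Im}\Sigma\le|\Sigma|\le C/\epsilon$, so $-1/\Sigma\in\mathcal A_{\epsilon^3/C}$.

Apply (8) and Markov's inequality in both graphs. Recall that $h[\Sigma]$ is a convex combination of $h_0,\dots,h_r$, in which $h_0$ has weight at most $C\eta/\epsilon$. Outside an event of probability $C\delta^\kappa$, the numbers

$$
h_1,\ \dots,\ h_{2r},\ h[\Sigma],\ h[-1/\Sigma]
$$

then differ by at most $\delta^\kappa$. Here $\kappa$ can be taken independent of $s$ for all small $s$. On the other hand, (6) shows that the last two differ by the factor $\bar\Sigma/\Sigma'$, and

$$
\Big|1-\frac{\bar\Sigma}{\Sigma'}\Big|\ge\frac{\operatorname{Im}\Sigma}{2|\Sigma|}\ge\frac{\epsilon^2}C .
$$

It follows that $|g_1'-g_1|\le C\epsilon^{-3}\delta^\kappa<\epsilon$, once $s$ is small enough.

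Let $\mathcal B_\epsilon$ be the condition $|g|\le1/\epsilon$, $|g'-g|\ge\epsilon$. It implies $g\in\mathcal A_\epsilon$. Since the new weights are independent of the inputs, we have proved

$$
\mathbb P(g_1,\dots,g_{2r}\text{ all satisfy }\mathcal B_\epsilon)\le C\delta^\kappa. \tag{9}
$$

*Step 4: one half-edge.* Choose paired half-edges $a_1,\dots,a_{2r}$ independently and uniformly. Given the weighted graph and $\lambda$, the entries $g_{a_i}$ are independent and identically distributed. By Lemma 2, cutting all $2r$ edges changes each $g_{a_i}$ negligibly. Jensen's inequality and (9) yield

$$
\mathbb P(g_{a_1}\text{ satisfies }\mathcal B_{2\epsilon})^{2r}\le C\delta^\kappa .
$$

As $g_{a_1}$ is tame, $g_{a_1}'-g_{a_1}$ is negligible. This is (5) for $j\ge2$. The case $j=1$ follows from Lemma 2. ∎

Put $z_N=\lambda+iN^{-3/4}$. Let $\theta_k^N(z)$ be the change of $K(z)$ when a new vertex is attached to $k$ uniformly chosen free half-edges. Let $\xi^N(z)$ be the change when two such half-edges are joined. The new weights are independent.

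**Corollary 4.** *In every admissible sequence, for $X^N=\theta_k^N$ or $X^N=\xi^N$,*

$$
\lim_{\eta\downarrow0}\limsup_{N\to\infty}\ \mathbb E\,|X^N(z_N)-X^N(\lambda+i\eta)|=0. \tag{10}
$$

*As $\eta\downarrow0$, the variables $g,\theta_k,\xi$ converge in probability. Their limits satisfy (3) and (4) at $z=\lambda$, with $g$ and $\Sigma_k$ finite and nonzero. Moreover, $\langle\theta_k^N(z_N)\rangle\to\bar\theta_k(\lambda)$ and $\langle\xi^N(z_N)\rangle\to\bar\xi(\lambda)$.*

*Proof.* Summing (5) over dyadic scales gives

$$
\mathbb E\min\big(1,|g^N(z_N)-g^N(\lambda+i\eta)|\big)\le C\eta^\kappa+CN^{-\kappa}.
$$

By (1) and Lemma 2, the values of $-1/G_{vv}$ at the new vertex are also close at these two points. Lemma 1 keeps them away from zero in probability, so their arguments are close. This proves (10) for $\theta_k^N$.

With probability tending to one, the first half-edge of a new edge lies on a vertex with no loop and no other free half-edge. Its degree $k$ has limiting law $q$. On this event $\xi^N=\theta_k^N-\theta_{k-1}^N$, computed in the model with that vertex removed. This proves (10) for $\xi^N$.

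Letting $N\to\infty$ in (5) shows that $g(\lambda+i\eta)$ is Cauchy in probability as $\eta\downarrow0$. The bound of Lemma 1 passes to both limits and gives $\Sigma_k(\lambda)\ne0$. The remaining assertions follow from (4), (10) and local convergence. ∎

## V. The index law for prescribed degrees

**Theorem 5.** *Consider the configuration model under (D) and (J), in case (A) or (B). Then $\operatorname{Var}K(\lambda)/N\to\sigma^2(\lambda)$ and*

$$
\frac{K(\lambda)-\langle K(\lambda)\rangle}{\sqrt N}\Longrightarrow\mathcal N(0,\sigma^2(\lambda)),\qquad 
\sigma^2=\sum_kp_k\operatorname{Var}\theta_k-\frac c2\operatorname{Var}\xi. \tag{11}
$$

For $p_k=\delta_{k,c}$ this is the variance predicted in [1]. Their logarithms $\ln(-v/u)$ and $F_J$ correspond to $2\pi i\theta_c$ and $2\pi i\xi$.

*Proof.* We use the edge-exposure martingale with switchings [21]. Let $m=\lfloor\ell/2\rfloor$, and let $\mathcal F_t$ reveal the first $t$ pairs and their weights. Obtain $\mathcal G^t$ from the graph $\mathcal G$ by exchanging position $2t$ with a uniformly chosen position at or after $2t$, and resampling the $t$-th weight.

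Revealing only position $2t-1$ gives no further information about the graph. The martingale differences of a graph function $F$ are therefore

$$
Z_t=\big\langle F(\mathcal G)-F(\mathcal G^t)\,\big|\,\mathcal F_t\big\rangle. \tag{12}
$$

Except with probability $O(1/(m-t+1))$, the exchange replaces two uniformly chosen edges $ab,a'b'$ by $ab',a'b$. The difference in (12) is then a signed sum of four edge increments $\xi^N[F]$ in admissible models. For $F$ with bounded edge increments, we obtain

$$
\limsup_N N^{-1}\,\mathbb E\operatorname{Var}F\le C\max\limsup_N\mathbb E\,\xi^N[F]^2, \tag{13}
$$

where the maximum is over these models.

*Step 1: reduction to local statistics.* Lemma 1 gives $\mathbb E|K(\lambda)-K(z_N)|=o(\sqrt N)$. Both variables have martingale differences bounded by four, so their centred fourth moments are $O(N^2)$. Hence $\mathbb E\operatorname{Var}(K(\lambda)-K(z_N))=o(N)$.

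By (10) and (13), we may next replace $K(z_N)$ by $K(z)$ with $\eta$ small and fixed. The error variance is an arbitrarily small multiple of $N$.

Now fix $z$. Form $A^M$ by setting to zero all weights that exceed $M$ in modulus or touch a vertex of prescribed degree above $M$. Local convergence, essential self-adjointness and (13) allow us to replace $A$ by $A^M$.

Finally, approximate $x\mapsto\pi^{-1}\arg\frac1{x-z}$ in $C^1[-M^2,M^2]$ by a polynomial $Q$. By interlacing, the vertex and edge increments are then uniformly approximated.

The expression for $\sigma^2$ is continuous under each of these approximations. It thus suffices to treat $F=\operatorname{Tr}Q(A^M)$. Until the end of the proof, $\theta_k$ and $\xi=\xi(B,B',J)$ denote its increments on the tree. They are bounded functions of neighbourhoods of bounded size.

*Step 2: the central limit theorem.* Define

$$
f(B)=\langle\xi\,|\,B\rangle-\bar\xi,\qquad \hat\xi=\xi-f(B)-f(B')-\bar\xi .
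$$

Give each edge of a branch an independent uniform time in $[0,1]$. Let $B_s$ be the part joined to the root by edges of time at most $s$, together with the full degrees of its vertices. Put

$$
W(s,s')=\Big\langle\,\langle\hat\xi\,|\,B_s,B'_{s'},J\rangle^2\Big\rangle .
$$

This is a symmetric polynomial, because only boundedly many times are involved.

Let $s=t/m$ stay away from one. Given $\mathcal F_t$, the unrevealed half-edges are paired uniformly. By the law of large numbers for neighbourhoods, their revealed neighbourhoods have empirical law close to that of $B_s$. Exploring from $a,b,a',b'$ therefore completes the revealed neighbourhoods of $a,b$ by asymptotically independent branches, and supplies independent branches at $a',b'$.

Thus $Z_t$ equals $\langle\hat\xi\,|\,B_s,B'_s,J\rangle$, evaluated at the revealed neighbourhoods of $a,b$, up to $o(1)$ in $L^1$. The same law of large numbers, and the boundedness of $Z_t$ for the final steps, give

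$$
\frac1N\sum_tZ_t^2\ \longrightarrow\ \frac c2\int_0^1W(s,s)\,ds \tag{14}
$$

in probability and in mean. The martingale central limit theorem [22] gives a Gaussian limit with this variance.

*Step 3: the variance formula.* Take a root of degree $D\sim p$, with arms $(J_i,B^i)$, and put

$$
\hat\theta=\theta_D-\bar\theta_D-\sum_{i\le D}f(B^i).
$$

Let $B^*$ be the root with its first arm removed. When the degree has law $q$, this is a branch independent of the first arm. Adding the first edge last shows that $\theta_D-\xi(B^1,B^*,J_1)$ depends only on $B^*$. Consequently

$$
\big\langle(\theta_D-\bar\theta_D)\textstyle\sum_if(B^i)\big\rangle=c\langle f^2\rangle,
$$

and so

$$
\langle\hat\theta^2\rangle=\sum_kp_k\operatorname{Var}\theta_k-c\langle f^2\rangle,\qquad 
W(1,1)=\operatorname{Var}\xi-2\langle f^2\rangle. \tag{15}
$$

Given $D=k$, reveal arm $i$ up to time $s_i$. Nothing in that arm is seen if its first edge has a later time. Let $w_k(s_1,\dots,s_k)$ be the second moment of the resulting conditional expectation of $\hat\theta$.

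The variable $\hat\theta$ is the sum of $\hat\xi(B^1,B^*,J_1)$ and a function of $B^*$. Since $\langle\hat\xi\,|\,B^*\rangle=0$, orthogonality gives

$$
\sum_kq_k\big[w_k(s_1,s,\dots,s)-w_k(0,s,\dots,s)\big]=s_1W(s_1,s).
$$

The brackets are polynomials, and are identical for all $k>M$. Differentiate in $s_1$, set $s_1=s$, and integrate over $s$. By symmetry,

$$
\langle\hat\theta^2\rangle=c\int_0^1\Big[W(s,s)+\frac s2\frac d{ds}W(s,s)\Big]ds=\frac c2\int_0^1W(s,s)\,ds+\frac c2W(1,1).
$$

Together with (15), this identifies the limit in (14) with $\sigma^2$. ∎

## VI. Index fluctuations for random degrees

### A. Scale-free random graphs

We now draw $d_1,\dots,d_N$ independently from $p$. Averages include the degrees. Define

$$
\psi(k)=\bar\theta_k(\lambda)-\tfrac k2\,\bar\xi(\lambda).
$$

**Theorem 6.** *Consider the configuration model with independent degrees and weights satisfying (J), in case (A) or (B).*

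*(i) If $p_k\sim\tau k^{-\gamma}$ with $\tau>0$ and $2<\gamma<3$, then*

$$
\frac{K(\lambda)-\langle K(\lambda)\rangle}{N^{1/(\gamma-1)}}\Longrightarrow-\frac{\bar\xi(\lambda)}2\,\mathcal S,\qquad 
\ln\langle e^{it\mathcal S}\rangle=\tau\int_0^\infty\frac{e^{itx}-1-itx}{x^{\gamma}}\,dx .
$$

*(ii) If $p_k\sim\tau k^{-3}$ with $\tau>0$, then $(K-\langle K\rangle)/\sqrt{N\ln N}\Rightarrow\mathcal N(0,\tau\bar\xi^{\,2}/8)$.*

*(iii) If $p$ has finite variance and charges some degree at least three, then $(K-\langle K\rangle)/\sqrt N\Rightarrow\mathcal N(0,\sigma^2+\operatorname{Var}\psi(d_1))$.*

*In (i) and (ii), with $a_N$ the normalization,*

$$
\mathbb E\,\Big|K(\lambda)-\langle K(\lambda)\rangle+\frac{\bar\xi(\lambda)}2\sum_i(d_i-c)\Big|=o(a_N). \tag{16}
$$

By (16), a single stable variable governs all thresholds in (i). In particular, the whole rescaled function $\lambda\mapsto K(\lambda)-\langle K(\lambda)\rangle$ converges in law in $L^1_{\rm loc}$, also for unweighted graphs.

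*Proof.* Let $a_N$ be the normalization in each case. By the strong law, the degrees almost surely satisfy (D). Let $\iota\in\{0,1\}$ be the parity of $\ell$, and set

$$
R(\mathbf d)=\langle K(z_N)\,|\,\mathbf d\rangle-\sum_i\psi(d_i)+\tfrac12\bar\xi\,\iota .
$$

We first show that $R$ depends only weakly on one degree. Fix $d_2,\dots,d_N$, and let $\mu_j$ be the mean of $K(z_N)$ for the model on these vertices with $j$ free half-edges. Fix $L<\infty$. Corollary 4 gives

$$
\mu_j-\mu_{j+2}=\bar\xi+o(1)\qquad\text{uniformly for }j\le La_N+1. \tag{17}
$$

Uniformity holds because any sequence of such $j$ is admissible. In case (B), errors are measured in $L^2$ over $\lambda$.

Let $d_1=k\le La_N$ and remove vertex 1. The number of free half-edges left is $k+\iota$, minus a correction from loops or a free half-edge at that vertex. The mean of this correction is $O((k^2+k)/N)=o(k)$.

The increment for restoring vertex 1 lies in $[0,1]$, and its mean tends to $\bar\theta_k$ for each fixed $k$. Summing (17), we find

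$$
\langle K(z_N)\,|\,\mathbf d\rangle=\mathrm{const}(d_2,\dots,d_N)+\bar\theta_k-\tfrac12(k+\iota)\bar\xi+o(1+k),
$$

uniformly in $k\le La_N$.

Let $\Delta_i$ be the change in $R$ when $d_i$ is replaced by an independent copy $d_i'$. Put $Y_i=1+\max(d_i,d_i')$. We always have $|\Delta_i|\le CY_i$, because edge increments are bounded. The preceding estimate and dominated convergence give

$$
\mathbb E[\Delta_i^2\,|\,d_i,d_i']=o(Y_i^2)\qquad\text{uniformly on }\{Y_i\le La_N\}.
$$

Write $R-\langle R\rangle=\sum_i\langle\Delta_i\,|\,d_1,\dots,d_i\rangle$, and split each $\Delta_i$ according to whether $Y_i\le La_N$. This event is symmetric in $d_i,d_i'$, so both parts give martingale differences. Therefore

$$
\mathbb E|R-\langle R\rangle|\le o\Big(\sqrt{N\langle Y_1^2;\,Y_1\le La_N\rangle}\Big)+CN\langle Y_1;\,Y_1>La_N\rangle .
$$

In all three cases, the square root is $O(a_N)$ for fixed $L$. The last term divided by $a_N$ tends to zero as $N\to\infty$ and then $L\to\infty$. Using Lemma 1 to return to the sharp threshold, we conclude that

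$$
K-\langle K\rangle=\big(K-\langle K\,|\,\mathbf d\rangle\big)+\sum_i\big(\psi(d_i)-\langle\psi(d_1)\rangle\big)+o_{L^1}(a_N). \tag{18}
$$

In (iii), Theorem 5 shows that the first term is asymptotically Gaussian given the degrees. The ordinary central limit theorem applies to the second.

In (i) and (ii), the first term and the centred sum of the bounded variables $\bar\theta_{d_i}$ are $O(\sqrt N)$ in $L^1$. This proves (16). The limit laws follow from the classical theorems for $\sum_i(d_i-c)$ [23]. In (ii), that sum divided by $\sqrt{N\ln N}$ has a Gaussian limit of variance $\tau/2$. ∎

### B. The amplitudes

**Proposition 7.** *Assume (D) and (J).*

*(i) The function $\bar\xi(\lambda)$ is nonzero on a set of positive measure.*

*(ii) Suppose that $kp_k$ is strictly decreasing for $k\ge1$, as for the pure power law $p_k\propto k^{-\gamma}$, $k\ge1$. Then $\lambda\bar\xi(\lambda)<0$ for every $\lambda\ne0$ in case (A), and for almost every $\lambda$ in case (B).*

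*(iii) For Gaussian weights, $\sigma^2(\lambda)>0$ for every $\lambda\ne0$.*

*Proof.* (i) The function $\bar\xi(z)$ is bounded and harmonic, and $\xi=-\pi^{-1}\operatorname{Im}\ln(1-J^2g\tilde g)$. If its boundary values vanished almost everywhere, it would vanish identically. The Cauchy–Riemann equations would then make $\langle\ln|1-J^2g\tilde g|\rangle$ constant along $z=i\eta$.

A tree is bipartite, so $g(i\eta)=iy$ with $0<y\le1/\eta$. The expectation is therefore $\langle\ln(1+J^2y\tilde y)\rangle$. It is positive and tends to zero as $\eta\to\infty$, a contradiction.

(ii) Summation by parts in (4) gives

$$
\bar\xi=\sum_{k\ge1}(q_k-q_{k+1})(\bar\theta_k-\theta_0).
$$

For $\lambda>0$ we have $\theta_0=1$, so every term is nonpositive. If all vanish, then every $\Sigma_k$ is real and positive, and $g<0$ by (4). But then $\Sigma_k\to-\infty$ almost surely, which is impossible. The case $\lambda<0$ is symmetric.

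(iii) The identity $\sigma^2=\frac c2\int_0^1W(s,s)\,ds$ passes through the approximations in Section V. Also, $W(s,s)$ increases to $\langle\hat\xi^2\rangle$ as $s\uparrow1$. Hence $\sigma^2=0$ forces $\xi$ to be independent of the value of $J$.

By (3), $\xi\to0$ as $J\to0$, while $\xi\to1-(\arg g+\arg\tilde g)/\pi$ as $J\to\infty$. Since $g$ and $\tilde g$ are independent copies, $g$ must be purely imaginary. Equation (4) then gives $\lambda=0$. ∎

### C. Simple graphs

Condition the pairing to have no loops or multiple edges. Such pairings exist for large $N$ by the Erdős–Gallai criterion, since (D) bounds the sum of any $r$ degrees by $CN^{1/\beta}r^{1-1/\beta}$. For scale-free degrees the conditioning event can be very unlikely, so we compare the two models directly.

**Proposition 8.** *Under (D), for every real $\lambda$, the laws of $K(\lambda)$ in the simple model and the configuration model are at Wasserstein-1 distance at most $CN^{(3-\beta)/(1+\beta)}$.*

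*Consequently, the limit laws of Theorem 6 hold for simple graphs. So does that of Theorem 5 when $\beta>5/3$. In both, the centring is the configuration-model mean.*

*Proof.* Let $F$ be a 1-Lipschitz function of $K(\lambda)$, averaged over the weights. Put $\phi_t=\langle F\,|\,\mathcal F_t\rangle$, computed in the configuration model. Then $Z_t$ is the average of $\phi_t(\mathcal G)-\phi_t(\mathcal G^t)$ over the exchanged position, and these differences are bounded by eight.

For a fixed position, the exchange is an involution. Under the uniform measure on simple pairings, the contributions for which $\mathcal G^t$ is also simple therefore cancel. Summing over $t$ gives

$$
|\langle F\rangle_{\rm simple}-\langle F\rangle|\le C\sum_t\mathbb P_{\rm simple}(\mathcal G^t\text{ is not simple})
\le C\ln N+\frac CN\Big\langle\sum_vd_v^2+\sum_{u\sim v}d_ud_v\Big\rangle_{\rm simple}.
$$

The second inequality holds because an exchange between two uniformly chosen edges fails only if a new edge joins equal or already adjacent vertices.

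Let $s_v$ be the sum of the degrees of $v$ and of its neighbours of degree at most $d_v$. The expression being averaged is at most $2\sum_vd_vs_v$. In a simple graph,

$$
s_v\le\min\big(2d_v^2,\ CN^{1/\beta}d_v^{1-1/\beta}\big).
$$

Take the geometric mean of these two bounds, with weight $(\beta-1)^2/(\beta+1)$ on the first. This gives $d_vs_v\le Cd_v^\beta N^{(3-\beta)/(1+\beta)}$, and proves the estimate.

The exponent is below $1/2$ when $\beta>5/3$. It is below $1/\beta$ for every $\beta>1$. In Theorem 6(i) we may therefore take $\beta$ close to $\gamma-1$, and in the other cases close to two. ∎

## VII. Final remarks

The Gaussian law of the index depends on how the degrees are sampled. For prescribed degrees it holds in the configuration model even when the degree variance is infinite. For independent degrees with $2<\gamma<3$ it gives way to a stable law wherever $\bar\xi(\lambda)\neq0$. For the pure power law with Gaussian weights, this happens at every nonzero threshold.

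The hard constraint on the degrees is responsible. Suppose instead that edges are drawn independently given independent vertex variables, with a probability depending only on the two endpoints. Resampling a vertex then changes one row and column, so the Efron–Stein inequality bounds the index variance by $CN$ however heavy the tails are.

Two questions are not settled here. For unweighted graphs our limits hold in measure in $\lambda$, and extending the argument to a specified threshold would require Lemma 1 at that threshold. We also make no assertion at the fixed threshold $\lambda=0$.

## References

[1] F. L. Metz and D. A. Stariolo, Phys. Rev. E **92**, 042153 (2015); arXiv:1509.01614.

[2] A. Cavagna, J. P. Garrahan and I. Giardina, Phys. Rev. B **61**, 3960 (2000).

[3] S. N. Majumdar, C. Nadal, A. Scardicchio and P. Vivo, Phys. Rev. Lett. **103**, 220603 (2009).

[4] F. L. Metz and I. Pérez Castillo, Phys. Rev. Lett. **117**, 104101 (2016).

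[5] E. Guzmán-González and I. Pérez Castillo, arXiv:2606.17868; I. Pérez Castillo, arXiv:2606.08706.

[6] M. Shcherbina and B. Tirozzi, J. Math. Phys. **51**, 023523 (2010).

[7] F. Benaych-Georges, A. Guionnet and C. Male, Commun. Math. Phys. **329**, 641 (2014).

[8] M. Glasgow, M. Kwan, A. Sah and M. Sawhney, *A central limit theorem for the matching number of a sparse random graph*, arXiv:2402.05851.

[9] A. D. Barbour and A. Röllin, Ann. Appl. Probab. **29**, 1046 (2019); S. Athreya and D. Yogeshwaran, arXiv:1808.06778.

[10] Y. He, *Bulk eigenvalue fluctuations of sparse random matrices*, arXiv:1904.07140.

[11] Z.-Y. Su, *How to improve on the Efron–Stein inequality*, arXiv:2611.31241.

[12] R. van der Hofstad, P. van der Hoorn, N. Litvak and C. Stegehuis, Adv. Appl. Probab. **52**, 1035 (2020).

[13] R. Froese, D. Hasler and W. Spitzer, Commun. Math. Phys. **269**, 239 (2007).

[14] M. Aizenman, R. Sims and S. Warzel, Probab. Theory Relat. Fields **136**, 363 (2006).

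[15] N. Anantharaman and M. Sabri, Ann. Math. **189**, 753 (2019).

[16] R. van der Hofstad, *Random Graphs and Complex Networks*, Vol. 2 (Cambridge University Press, 2024), Chap. 4.

[17] C. Bordenave, A. Sen and B. Virág, J. Eur. Math. Soc. **19**, 3679 (2017).

[18] D. Aldous and R. Lyons, Electron. J. Probab. **12**, 1454 (2007).

[19] C. Bordenave and M. Lelarge, Random Struct. Algorithms **37**, 332 (2010).

[20] F. Klopp and S. Nakamura, J. Math. Phys. **44**, 4975 (2003).

[21] N. C. Wormald, *Models of random regular graphs*, in *Surveys in Combinatorics* (Cambridge University Press, 1999).

[22] D. L. McLeish, Ann. Probab. **2**, 620 (1974).

[23] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II (Wiley, 1971), Chap. XVII.
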